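\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}

\title{Noisy Convex Optimization: the Critical Relative Noise Level is $d^{-1/2}$, up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
On the sphere function, a constant number of resamplings preserves the speed of evolution strategies if the noise vanishes fast enough at the optimum \cite{cauwet}. We determine, up to logarithms, how much resampling arbitrary convex functions require. Consider a convex $1$-Lipschitz function on $\R^d$ whose optimal value is known and attained in the unit ball, and noise whose standard deviation is at most $s$ times the optimality gap. We show that $(d^2+s^2d^3)\,\mathrm{polylog}(d/\eps)$ evaluations suffice for accuracy $\eps$. Order $s^2d^3\log(1/\eps)$ evaluations are necessary when $d\ge8$ and $\eps$ is polynomially small in $d+s$. Thus relative noise up to $d^{-1/2}$ leaves the near-quadratic complexity of the noise-free problem intact, and the critical number of resamplings is about $s^2d$. The algorithm also tolerates a relative bias of $1/(d\,\mathrm{polylog}(d/\eps))$. Only evaluations are counted; no bound on computation time is claimed.
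\end{abstract}

\section{Introduction}

We want to minimize a function $F:\R^d\to\R$ through a black box which, given $x$, returns a random value $f(x,\omega)$ close to $F(x)$. Calls are independent, and the law of the answer depends only on $x$. The usual protection against noise is resampling: each fitness value is replaced by the mean of $Y$ evaluations.

Cauwet \cite{cauwet} considers $F(x)=\|x-x^*\|^p$ with $\Var f\le F^z$. For $z>2$, she shows that a large constant $Y$ lets an evolution strategy keep its log-linear convergence with high probability. The choice of $Y$ is left open, and the multiplicative case $z=2$ is not covered. We ask the underlying question for all algorithms and all convex functions: \emph{how far must the noise be reduced before optimization is as fast as without noise?} Throughout, $\tilde O$ hides a fixed power of $\log(2d/\eps)$, where $\eps$ is the target accuracy.

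\subsection{Complexity without noise}

With exact values, $O(d^2\log(d+1)\log(1/\eps))$ evaluations suffice for any convex function \cite{protasov}. Lee, Sidford and Vempala \cite{lsv} obtain $\tilde O(d^2)$ with values of sufficiently high, inverse polynomial, precision. Near-quadratic lower bounds were recently proved for deterministic \cite{kerger} and randomized \cite{zhang} algorithms. So $d^2$ is the benchmark.

\subsection{Additive noise model}

Under noise of unit variance, Newton-type methods have a leading term $\tilde O(d^3/\eps^2)$ \cite{lg,fokkema}. The exponent $3$ has recently been lowered \cite{barrier}, and there is a lower bound $\Omega(d^{5/2}/\eps^2)$ for small $\eps$ \cite{rh}. These works aim at noise much larger than $\eps$, whereas we are interested in small noise.

For arbitrary deterministic errors of size $\eps/d$, simulated annealing needs $\tilde O(d^{4.5})$ evaluations \cite{belloni}. For small $\eps$, errors larger than this by logarithmic factors defeat every method with polynomially many evaluations \cite{rl}.

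\subsection{Multiplicative noise model}

Here the optimal value is $0$, and
\begin{equation}\label{multip}
\E f(x,\omega)=F(x),\qquad \Var f(x,\omega)\le s^2F(x)^2 .
\end{equation}
The $(1+1)$ evolution strategy on the sphere is analyzed under such noise in \cite{jah}. For convex functions with quadratic growth, \cite{zhan} obtains polylogarithmic regret, with a factor $d^6$.

\subsection{A model covering both cases}

Fix $\eps\in(0,1/2]$. We assume that $F$ is convex and $1$-Lipschitz on $\R^d$, that $F(x^*)\le0$ for some $\|x^*\|\le1$, and that for all $x$
\begin{equation}\label{model}
|\E f(x,\omega)-F(x)|\le\beta\,(|F(x)|+\eps),\qquad \Var f(x,\omega)\le s^2(|F(x)|+\eps)^2 .
\end{equation}
This contains Eq.~\ref{multip}. It contains additive noise of variance $\sigma^2$, with $s=\sigma/\eps$. For $F\ge0$ it contains the model $\Var f\le F^z$ with $0\le z\le2$, with $s^2=\eps^{z-2}$.

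We show that $\tilde O(d^2+s^2d^3)$ evaluations suffice when $\beta$ is slightly below $1/d$. For polynomially small $\eps$, the second term is necessary already under Eq.~\ref{multip}. To our knowledge, no earlier method keeps the near-quadratic complexity with random noise of size $d^{-1/2}$, or with bias of size close to $1/d$.

\section{Theoretical analysis}

Section~\ref{prel} gives a geometric inequality, and Section~\ref{noisy} states the upper bound. Sections~\ref{estim} and~\ref{algo} describe the algorithm, which Section~\ref{proof} analyzes. The letter $\xi$ always denotes a standard Gaussian vector of $\R^d$.

\subsection{Preliminary: a tangent inequality}\label{prel}

Given a width $\nu>0$, let $w(x,b)=1/(1+e^{(F(x)-b)/\nu})$, a soft indicator of $\{F\le b\}$. For a Gaussian law $\mathcal N(c,\Sigma)$ and a threshold $b$, write $w=w(c+\Sigma^{1/2}\xi,b)$ and put
\begin{equation}\label{ugr}
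u=-\E[w\,\xi],\qquad g=\Sigma^{-1/2}u,\qquad r=\nu^{-1}\E[w(1-w)] .
\end{equation}
Then $\|u\|\le1$ and $0<r\le1/\nu$. The derivatives of $\E w$ in $c$ and in $b$ are $-g$ and $r$. Lower bounds built from Gaussian smoothing are standard in convex bandits \cite{bel,lg}. We need one which survives a reduction of the covariance.

\begin{lemma}\label{tangent}
Let $\Sigma'\preceq\Sigma$ be positive definite or zero, and let $\Delta=I-\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. For all $c'$ and $b'$,
\[
\P\big(F(c'+\Sigma'^{1/2}\xi)\le b'\big)\le2e^{-\psi},\qquad \psi=\ip g{c'-c}-r(b'-b)-\sqrt{2\tr\Delta}.
\]
In particular, $F(z)\le b'$ implies $\ip g{z-c}\le r(b'-b)+\sqrt{2d}+1$.
\end{lemma}

\begin{proof}
The function $w$ is log-concave in $(x,b)$. By Pr\'ekopa's theorem, so is $G(x,b)=\E w(x+\Sigma'^{1/2}\xi,b)$. Since $G\log G\le0$, the tangent inequality for $\log G$ gives
\[
G(x,b)\log G(c',b')\le\ip{\nabla_xG(x,b)}{c'-x}+\partial_bG(x,b)\,(b'-b).
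\]
Average over $x=c+E$ with $E\sim\mathcal N(0,\Sigma-\Sigma')$. Gaussian integration by parts gives $\E\ip{\nabla_xG}E=\E[w\,(\xi^T\Delta\xi-\tr\Delta)]$, whose modulus is at most $\sqrt{2\tr\Delta^2}\le\sqrt{2\tr\Delta}$. Hence $(\E w)\log G(c',b')\le-\psi$, and $G(c',b')\le e^{-\psi}$ if $\psi\ge0$. Finally, $w(x,b')\ge1/2$ when $F(x)\le b'$. The last claim is the case $\Sigma'=0$.\qed
\end{proof}

\subsection{Noisy case}\label{noisy}

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. Let $d\ge1$, $\eps\in(0,1/2]$, $s\ge0$ and $\ell=\log(2d/\eps)$. Assume that
\begin{enumerate}
\item[(i)] $F$ is convex and $1$-Lipschitz on $\R^d$, and $F(x^*)\le0$ for some $\|x^*\|\le1$;
\item[(ii)] the noise satisfies Eq.~\ref{model} with $\beta\le1/(Cd\,\ell^C)$.
\end{enumerate}
Then an algorithm depending only on $d,\eps,s$ uses at most $C\ell^C(d^2+s^2d^3)$ evaluations and, with probability at least $1-(\eps/d)^2$, returns $x$ with $F(x)\le\eps$.
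\end{theorem}

\begin{corollary}\label{additive}
Let $F$ be convex and $1$-Lipschitz, with an unknown minimum attained in the unit ball. Suppose that the evaluations have variance at most $\sigma^2$ and bias at most $\eps/(C'd\,\ell^{C'})$, for a large absolute constant $C'$. Then $\tilde O(d^2+\sigma^2d^3/\eps^2)$ evaluations find an $\eps$-optimal point with probability at least $2/3$.
\end{corollary}

\noindent{\bf Proof of Corollary~\ref{additive}.} Put $\eps'=\eps/8$. An estimate of $F(0)$ locates $\min F$ in an interval of length $3$, which we bisect. At the midpoint $f_0$, run the algorithm on $F-f_0$ with accuracy $\eps'$, and estimate $F$ at its output within $\eps'$. If the estimate is at most $f_0+2\eps'$, keep the point and take the lower half. Otherwise $\min F>f_0$, and we take the upper half. Stop at length $\eps'$. The last point kept (initially $0$) is $4\eps'$-optimal.\qed

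\medskip
\noindent{\bf Remarks.}
\begin{itemize}
\item With $\sigma=0$, Corollary~\ref{additive} lowers the $\tilde O(d^{4.5})$ evaluations of \cite{belloni} to $\tilde O(d^2)$, at nearly the same error level. Unlike theirs, our algorithm is not claimed to run in polynomial time.
\item The algorithm is not comparison-based. The power of $\ell$ is large, so Theorem~\ref{upper} is sharp in $d$ and $s$ but does not give a log-linear rate.
\end{itemize}

\noindent{\bf Sketch of proof.} We keep a set of possible optima. Each round deletes an inverse polylogarithmic fraction of it with $\tilde O(d)$ evaluations. This is easy if $F$ fluctuates by at most about $F/\sqrt d$ under a Gaussian fitted to the set: one gradient estimate suffices.

Otherwise the nonlinearity of $F$ is a larger disturbance than the noise. We then zoom in until the fluctuation shows up as a slope. A slope carried by a fraction $k/d$ of the set is detected with $\tilde O(k)$ evaluations. If these points lie uphill, we discard them. If they lie downhill, we \emph{park} them until the end of the round. Parking moves the center of the Gaussian uphill, and $F$ cannot rise for long, so few points are parked (Lemma~\ref{parked}). The work lies in showing that the rise is not undone by zooming out (Lemma~\ref{pop}) or by later removals (Lemma~\ref{invariant}).

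\subsection{Parameters and estimates}\label{estim}

Let $L=\lceil C_0\ell\rceil$, where $C_0$ is a large absolute constant, and put
\[
M=L^{30},\quad n=100\,dL,\quad D=M^5\sqrt n,\quad h=M^{-7},\quad h_j=2^{-j/2}h,\quad J=\lceil2\log_2(1/\eps)\rceil .
\]
Constants in $O(\cdot)$ do not depend on $C_0$. By taking $C_0$ large, we may assume that $L$ and $L/J$ exceed any given constant, and that any given polynomial in $n,M,1/\eps$ is below $e^{L/100}$.

Assumption (ii) gives $\beta\le1/(M^9n)$. Averaging $\lceil s^2D^2\rceil=\tilde O(1+s^2d)$ evaluations reduces us to $s\le1/D$. It remains to prove a bound $\tilde O(d^2)$ in that case.

We stop the algorithm after $M^{12}d^2$ evaluations. A statement holds \emph{w.h.p.} if it fails with conditional probability at most $e^{-L/2}$. At most $e^{L/10}$ such statements are used, and we argue on the event that they all hold.

For $2^i\le M^7n$, a median of means of $O(2^iL)$ evaluations at $x$ gives $\hat F_i$ such that, with probability at least $1-e^{-2L}$,
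\begin{equation}\label{mom}
|\hat F_i-F(x)|\le 2^{-i/2}\,\frac{|F(x)|+\eps}{100D}.
\end{equation}
We round $\hat F_i$ to a grid of mesh $e^{-L}$, which does not affect this bound. The next lemma uses the multilevel Monte Carlo device \cite{giles}.

\begin{lemma}\label{mlmc}
Let $\eps/2\le b\le2D\nu$ and $M^{-3}n^{-1/2}\le\rho\le1$. With $L^6/\rho^2$ evaluations one can compute $\hat u$ such that, for each fixed $\|\zeta\|\le1$,
\[
\P(|\ip{\hat u-u}\zeta|>\rho)\le e^{-L}.
\]
The vector $\hat u$ is determined by the Gaussian vectors drawn and by $L^6/\rho^2$ bits. At the same cost, $\nu r$ can be estimated within $\rho$.
\end{lemma}

\begin{proof}
Let $w_i$ be $w$ computed from $\hat F_i$, and let $\tau=(F(x)-b)/\nu$. We have $|F(x)|+\eps\le\nu(|\tau|+6D)$, and the logistic function has slope at most $e^{-|\tau|}$. So Eq.~\ref{mom} implies $|w_i-w|\le2^{-i/2}/4$.

Let $K$ be the least power of two above $L^3/\rho^2$, and put $w_{-1}=0$. For $0\le i\le\log_2K$, draw $K2^{-i}$ fresh points $c+\Sigma^{1/2}\xi$. At each of them compute $w_i-w_{i-1}$, clip it to $[-2^{-i/2},2^{-i/2}]$, round it to the grid, and multiply it by $-\xi$. Let $\hat u$ be the sum over $i$ of the averages of these vectors.

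The expectations telescope, so $\|\E\hat u-u\|=O(K^{-1/2})$. In the direction $\zeta$, each of the at most $L$ independent averages is subgaussian with parameter $O(K^{-1/2})$. The error is therefore $O(L/\sqrt K)\le\rho$ with the stated probability. We used $O(KL^2)$ evaluations and $2K$ coefficients of $O(L)$ bits. For $\nu r$, replace $w$ by $w(1-w)$ and $-\xi$ by $1$.\qed
\end{proof}

To \emph{inspect} a Gaussian law, draw $L^2$ points from it and compute $\hat F_0$ at each. If some estimate is at most $\eps/2$, return that point and stop; by Eq.~\ref{mom} it satisfies $F\le\eps$. Otherwise, cut the interquartile interval of the estimates into $100$ equal pieces, of length $\nu'$. Let $b$ be an estimate in a most populated piece, and put $\nu=\max(\nu',b/D)$. The law is called \emph{flat} if $\nu=b/D$.

\begin{lemma}\label{inspect}
Let $X$ follow the inspected law. W.h.p., $\P(|F(X)-b|\le2\nu)\ge1/400$, and hence $\nu r\ge1/4000$. If the law is not flat, then also $\P(|F(X)-b|\ge40\nu)\ge1/5$.
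\end{lemma}

\begin{proof}
A fraction $1/200$ of the estimates lie within $\nu$ of $b$. In the non-flat case, a quarter of them lie at distance at least $50\nu$ from $b$. By Eq.~\ref{mom}, an estimate $y>\eps/2$ has error at most $y/(25D)\le(\nu+|y-b|)/25$. Now apply the Dvoretzky--Kiefer--Wolfowitz inequality to the true values.\qed
\end{proof}

We say that a law \emph{holds the level} $b_0$ if $\P(F(X)<b_0)\le10^{-3}$. Its inspection then gives $b+2\nu\ge b_0$.

\subsection{The algorithm}\label{algo}

The set $\mathcal K$ of possible optima is initially the ball of radius $2$. It contains the ball $Z$ of center $x^*$ and radius $\eps/4$, on which $F\le\eps/4$. The algorithm gives up if $\mathrm{vol}\,\mathcal K<\frac12\mathrm{vol}\,Z$. Otherwise it runs one more round (Alg.~\ref{round}).

\paragraph{Live set.} During a round, $\mu$ is the uniform measure of total mass $n$ on the initial $\mathcal K$, and a \emph{live set} $A\subset\mathcal K$ decreases. Points leave $A$ by being discarded, parked or cleaned. Only discarded points are deleted from $\mathcal K$. The \emph{time} is $t=n-\mu(A)$.

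Let $m_A$ be the barycenter of $A$, and put
\[
S_A=\int_A(z-m_A)(z-m_A)^Td\mu,\qquad \zeta(z)=S_A^{-1/2}(z-m_A).
\]
Thus $\int_A\zeta\,d\mu=0$ and $\int_A\zeta\zeta^Td\mu=I$. For $A'=A\setminus R$, with $e=\int_R\zeta\,d\mu$,
\begin{equation}\label{update}
S_A^{-1/2}(m_{A'}-m_A)=-\frac e{\mu(A')},\qquad
I-S_A^{-1/2}S_{A'}S_A^{-1/2}=\int_R\zeta\zeta^Td\mu+\frac{ee^T}{\mu(A')}.
\end{equation}

To \emph{clean} $A$, remove the points with $\|\zeta\|>1$, recompute $\zeta$, repeat, and take the intersection of the sets obtained. Afterwards $\|\zeta\|\le1$ on $A$. This is the outlier removal of \cite{dv}.

By Eq.~\ref{update}, cleaning away a mass $\tau$ lowers $\log\det S_A$ by at least $\tau$. While $\mu(A)\ge n/2$, this logarithm stays in an interval of length $dL$. Indeed, $A$ is bounded and has volume at least $\frac14\mathrm{vol}\,Z$, and Gaussians maximize entropy for a given covariance. Other removals will total at most $n/4+2n/M$. So a round cleans away a mass at most $dL=n/100$, and $\mu(A)\ge n/2$ throughout.

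\paragraph{Nodes.} A \emph{node} of depth $j\le J$ is a list of $j$ entries $(\xi_i,A_i,t_i)$. Here $\xi_i$ is a Gaussian vector, drawn at time $t_i$ when the live set was $A_i$. The \emph{root} is the empty list, and the \emph{parent} of a node omits its last entry. When the live set is $A$, the law of the node is
\begin{equation}\label{law}
\mathcal N\Big(m_A+S_Ay,\ \frac{h_j^2}{n^2}S_A\Big),\qquad y=\sum_{i=1}^j\frac{h_i}nS_{A_i}^{-1/2}\xi_i .
\end{equation}
Since $h_{j-1}^2=2h_j^2$, appending a fresh entry amounts to conditioning on half of the variance.

Let $\zeta_i$ be the map $\zeta$ of the set $A_i$. W.h.p. each entry satisfies $\|\xi_i\|\le\sqrt d+L$ and $\int_{A_i}(|\ip{\xi_i}{\zeta_i}|-L)_+^2\,d\mu\le e^{-L}$. Since $S_A\preceq S_{A_i}$ and $\sum_ih_i\le3h$, it follows that
\begin{equation}\label{small}
\|S_A^{1/2}y\|=O\Big(\frac{hL}{\sqrt n}\Big),\qquad \int_R\ip y{z-m_A}^2d\mu=O\Big(\frac{h^2L^2}{n^2}\Big)\,\mu(R)
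\end{equation}
for every $R\subset A$ with $\mu(R)\ge e^{-L}$. As $S_A\preceq4nI$, inspected points have norm at most $3$ w.h.p., so that $\eps/(2D)\le\nu\le1$.

For a node of depth $j$, a threshold and a width, we put
\[
a(z)=\ip u{\zeta(z)},\qquad \hat a(z)=\ip{\hat u}{\zeta(z)},\qquad\text{so that}\quad \ip g{z-m_A}=\frac n{h_j}a(z).
\]
On $A$ we have $|a|\le1$, $\int a\,d\mu=0$ and $\int a^2d\mu=\|u\|^2\le1$. By Lemma~\ref{mlmc} and Markov's inequality, an estimate at precision $\rho$ w.h.p. satisfies $|\hat a-a|\le\rho$ on $A$, outside an \emph{exceptional set} of mass $e^{-L/3}$.

\paragraph{Search.} Suppose that a node of depth $i$ is not flat, with inspection result $(b,\nu)$. Draw $L^2$ descendants independently: choose $j$ uniformly in $\{i+1,\dots,J\}$ and append $j-i$ fresh entries. A \emph{candidate} is a descendant together with a threshold $b$ or $b+\nu$; the width is $\nu$. Keep a candidate if its estimate of $\nu r$, at precision $L^{-2}$, is at least $2L^{-2}$.

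Let $k$ increase through the powers of two in $[L^{-2},n]$, and put $\lambda=1/(L^2\sqrt k)$. For each $k$ and each kept candidate, compute $\hat a$ at precision $\lambda/M$. The search stops at the first candidate with
\[
\mu\{z\in A:|\hat a(z)|\ge\lambda/2\}\ge k/2 .
\]

\paragraph{Registers.} For each power of two $\theta$ there is a \emph{register}, empty at the start of the round. When filled, it stores a node and a value $V_\theta(t)$, which decreases at the rate $\theta/\sqrt M$. Empty registers have value $0$.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE $A\leftarrow\mathcal K$; clean $A$.
\WHILE{$t<n/4$}
\STATE $t_0\leftarrow t$; $B\leftarrow\max(0,\max_\theta V_\theta(t))$.
\STATE Let $v$ be the node of a maximizing register if $B>0$, and the root otherwise.
\STATE Inspect $v$. While $v$ is flat and is not the root, replace $v$ by its parent and inspect it.
\IF{$v$ is flat}
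\STATE With $\lambda_*=hD/(Ln)$, compute $\hat a$ at precision $\lambda_*$.
\STATE Discard $\{z\in A:\hat a\ge-2\lambda_*\}$ and end the round.\label{final}
\ENDIF
\STATE Search from $v$. This gives a node $v'$ of depth $j$, and $k,\lambda,\hat a$.
\STATE $P\leftarrow\{z\in A:\hat a>2\lambda/M\}$.
\IF{$\mu(P)\ge k/M^3$}
\STATE Discard a subset of $P$ of mass $k/M^3$.
\ELSE
\STATE Discard $P$. Park a set $Q\subset\{z\in A:\hat a\le-\lambda/2\}$ of mass $\kappa=k/M$.
\STATE Let $\theta$ be the power of two with $16\theta\le\nu\lambda/h_j<32\theta$.
\STATE Overwrite register $\theta$ with $v'$ and $V_\theta(t)=B+\theta\big(\kappa-(t-t_0)/\sqrt M\big)$.
\ENDIF
\STATE Clean $A$.
\ENDWHILE
\end{algorithmic}
\caption{\label{round}One round. Subsets of prescribed mass are chosen by a fixed rule. The set $Q$ exists by the stopping rule of the search.}
\end{algorithm}

\paragraph{Cost and record.} The \emph{record} of a run is the bit string listing the inspection estimates, the depths drawn, which candidates are kept, and the bits of Lemma~\ref{mlmc}. A complete iteration ending with a given $k$ uses at most $L^{13}M^2k$ evaluations and bits, and advances the time by at least $k/M^3$. So
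\begin{equation}\label{rate}
\text{complete iterations use at most $L^{13}M^5$ evaluations and bits per unit of time.}
\end{equation}
The vectors $\xi_i$ of the entries only affect where $F$ is evaluated. The live sets, the register values and all decisions are functions of the record and of the other Gaussian vectors.

\subsection{Proof of Theorem~\ref{upper}}\label{proof}

\begin{lemma}\label{safe}
W.h.p., at least half of $Z$ is never discarded.
\end{lemma}

\begin{proof}
By Lemma~\ref{mlmc}, Fubini's theorem and Markov's inequality, w.h.p. at least half of the points of $Z$ never have an estimate $\hat a(z)$ outside its precision while they are live. Let $z$ be such a point. Recall that $F(z)\le\eps/4\le b/2$.

In a search, Lemma~\ref{tangent} and Eq.~\ref{small} give
\[
a(z)\le\frac{h_j}n(\sqrt{2d}+1)+\|S_A^{1/2}y\|=O(hL/\sqrt n)\le\lambda/M ,
\]
so $z\notin P$. In line~\ref{final}, we have $y=0$ and $r\ge D/(4000b)$. Lemma~\ref{tangent} with $b'=b/2$ gives $\frac nha(z)\le\sqrt{2d}+1-D/8000$. Hence $a(z)\le-4\lambda_*$, and $z$ is not discarded.\qed
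\end{proof}

\begin{lemma}\label{search}
A non-flat node has depth less than $J$. W.h.p. the search stops, and the selected candidate satisfies $\nu r\ge L^{-2}$.
\end{lemma}

\begin{proof}
The bound on $r$ follows from the rule for keeping candidates. Let $\chi=w(\cdot,b+\nu)-w(\cdot,b)$. By Lemma~\ref{inspect}, $\chi$ has variance at least an absolute constant $c_0>0$ under the law of the node, whose depth we call $i$.

Append fresh entries $\xi_{i+1},\dots,\xi_J$. The means of $\chi$ under the successive laws form a martingale. Let $u_j^\chi=\E[\chi\,\xi]$ under the law at depth $j$. This is the gradient of the $j$-th mean with respect to $\xi_j$. By the Gaussian Poincar\'e inequality, the $j$-th increment has variance at most $\E\|u_j^\chi\|^2$. As $\chi$ is $(1/\nu)$-Lipschitz, the variance left at depth $J$ is at most $4h_J^2/(n\nu^2)\le16/M^4$.

Hence $i<J$ and $\sum_{j>i}\E\|u_j^\chi\|^2\ge c_0/2$. Since $\|u_j^\chi\|\le1$ and $L/J$ is large, a random descendant has $\|u^\chi\|^2\ge1/L$ with probability at least $1/L$. W.h.p. one of the $L^2$ descendants does.

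For this descendant, $\E\chi\ge\|u^\chi\|^2\ge1/L$. For both thresholds we have $\chi\le3w(1-w)$ pointwise, so both candidates are kept. One of them has $\|u\|^2\ge1/(4L)$. Let $a^*$ be the decreasing rearrangement of its function $|a|$ on $(A,\mu)$. Then
\[
\frac1{4L}\le\int_Aa^2d\mu\le\frac2{L^2}+\sum_kk\,a^*(k)^2,
\]
where the sum is over the at most $L$ values of $k$ in the search. So $a^*(k)\ge1/(L^2\sqrt k)$ for some $k$. The search stops at this $k$ at the latest.\qed
\end{proof}

We next show that zooming out of a flat node costs little. The live set depends on the entry being forgotten, but only through a short record. This use of description length is borrowed from adaptive data analysis \cite{dwork}. For a node $v$, put
\[
\Omega_v(t)=\frac{M^4}D\sum_i\sqrt{t-t_i}\ \le\ 1 ,
\]
where the sum is over its entries.

\begin{lemma}\label{pop}
W.h.p., the following is true in line~5. If a flat node $v$ with parent $\bar v$ holds the level $B(1+\Omega_v(t))$, then $\bar v$ holds the level $B(1+\Omega_{\bar v}(t))$.
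\end{lemma}

\begin{proof}
Let $(\xi_j,A_j,t_j)$ be the last entry of $v$, let $\Sigma$ be the covariance of $v$, and let $\bar c$ be the center of $\bar v$. The center of $v$ is $\bar c+T\xi_j$, where
\[
T=\frac{h_j}nS_AS_{A_j}^{-1/2}\quad\text{satisfies}\quad TT^T\preceq\Sigma .
\]
Let $\mathcal A$ be the closed set of those $x\in\R^d$ for which $\mathcal N(\bar c+Tx,\Sigma)$ has $\nu r\ge1/4000$ at the inspected pair $(b,\nu)$. By Lemma~\ref{inspect}, $\xi_j\in\mathcal A$.

Condition on the run before $\xi_j$ was drawn, and on all the other Gaussian vectors. Then $\mathcal A$ is determined by the record written since that draw; let $I$ be its length. A union bound over all bit strings shows that, except with probability $\sum_I2^Ie^{-I-2L}\le4e^{-2L}$, the set $\mathcal A$ has standard Gaussian measure at least $e^{-I-2L}$. At least one iteration has been completed since the draw, so Eq.~\ref{rate} gives $I+2L\le M^6(t-t_j)$.

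The law of $\bar v$ is that of $\bar c+T\xi'+E+\Sigma^{1/2}\xi$, where $\xi'$ is standard Gaussian, $E\sim\mathcal N(0,\Sigma-TT^T)$, and the three vectors are independent. By Gaussian isoperimetry, with probability at least $1-e^{-12}$ there is $x\in\mathcal A$ within distance $\varrho=\sqrt{2(I+2L)}+5$ of $\xi'$. The vector $g$ at $\bar c+Tx$ satisfies $g^T\Sigma g\le1$. Hence $\ip g{T(\xi'-x)+E}\ge-\varrho-5$, except with further probability $e^{-12}$.

Apply Lemma~\ref{tangent} at $\bar c+Tx$ with $\Sigma'=\Sigma$ and $\psi\ge10$. It shows that $\bar v$ holds the level $b-4000\nu(\varrho+15)$.

Let $\omega_j=M^4\sqrt{t-t_j}/D$. We have $\nu=b/D$ and $b(1+2/D)\ge B(1+\Omega_v)$. So this level is at least
\[
B(1+\Omega_v)(1-\omega_j/2)\ge B(1+\Omega_v-\omega_j)=B(1+\Omega_{\bar v}).\eqno\qed
\]
\end{proof}

\begin{lemma}\label{invariant}
At the start of each iteration, a register with node $v$ and value $V_\theta(t)>0$ has its node holding the level $V_\theta(t)(1+\Omega_v(t))$. Moreover, whenever register $\theta$ is overwritten, $B/\theta\le n/M$.
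\end{lemma}

\begin{proof}
We use induction over the iterations. Consider one which starts at time $t_0$ with live set $A$, and overwrites register $\theta$. Let $v$ be the node from which it searches. By the induction hypothesis and Lemma~\ref{pop}, or trivially if $B=0$,
\begin{equation}\label{start}
b+2\nu\ge B(1+\Omega_v(t_0)),\qquad\text{and so}\qquad B\le2D\nu .
\end{equation}
Therefore $\theta\ge\nu\lambda/(32h)\ge BM^2/(64L^2n)\ge BM/n$, which is the second claim.

Let $A'=A\setminus R$ be any later live set of the round, and let $\tau=\mu(R)$. Then $R\supset P\cup Q$ and $\kappa\le\tau\le\mu(A')$. Since $\lambda\sqrt\kappa=1/(L^2\sqrt M)$ and $k\ge L^{-2}$,
\begin{equation}\label{root}
\sqrt\tau\le L^2\sqrt M\,\lambda\tau,\qquad 1\le L^3M\,\lambda\tau .
\end{equation}
Let $c$ and $c'$ be the centers of $v'$ for $A$ and for $A'$. Let $a,g,r$ belong to the selected candidate, with live set $A$. We bound the terms of Lemma~\ref{tangent} one by one.

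\emph{Motion of the barycenter.} Outside the exceptional set, $a\le-\lambda/3$ on $Q$, and $a\le3\lambda/M$ on $R\setminus P$. By the Cauchy--Schwarz inequality, $\int_P|a|\,d\mu\le\sqrt{k/M^3}\le\lambda\kappa/12$. Hence
\[
-\int_Ra\,d\mu\ge\frac{\lambda\kappa}4-\frac{3\lambda\tau}M-2e^{-L/3}.
\]
By Eq.~\ref{update}, $h_j\ip g{m_{A'}-m_A}$ equals the left side multiplied by $n/\mu(A')\in[1,2]$.

\emph{Change of covariance.} Let $\Delta$ be the second matrix in Eq.~\ref{update}. Then $\Delta\preceq I$ and $\Delta\preceq2\int_R\zeta\zeta^Td\mu$. So $\tr\Delta\le2\tau$, and by Eq.~\ref{small},
\[
h_j|\ip g{(S_A-S_{A'})y}|=n|\ip u{\Delta S_A^{1/2}y}|\le n\Big(2\int_R\ip y{z-m_A}^2d\mu\Big)^{1/2}=O(hL\sqrt\tau).
\]

Combining these bounds with Eq.~\ref{root} and $h_j\le M^{-7}$, we get
\[
\ip g{c'-c}-\sqrt{2\tr\Delta}-10\ge\frac\lambda{h_j}\Big(\frac\kappa4-\frac{8\tau}M\Big).
\]
The threshold of the candidate is at least $b$, and $L^{-2}\le\nu r\le1$. By Lemma~\ref{tangent}, the node $v'$ with live set $A'$ holds the level
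\begin{equation}\label{have}
b+\frac{\nu\lambda}{h_j}\Big(\frac\kappa4-\frac{8L^2\tau}M\Big)\ \ge\ b+4\theta\kappa-\frac{256L^2\,\theta\tau}M .
\end{equation}

On the other hand, $\Omega_{v'}(t_0+\tau)\le\Omega_v(t_0)+LM^4\sqrt\tau/D$. By Eq.~\ref{start}, the level that we need is therefore at most
\[
b+\big(2\nu+2LM^4\nu\sqrt\tau\big)+2\theta\kappa-\frac{\theta\tau}{\sqrt M}.
\]
By Eq.~\ref{root}, the bracket is at most $\nu\lambda\tau/(hM)\le32\theta\tau/M$. Since $256L^2+32\le\sqrt M$, this level is below the one in Eq.~\ref{have}.\qed
\end{proof}

\begin{lemma}\label{parked}
A round parks a mass at most $n/100$.
\end{lemma}

\begin{proof}
The ratio $\nu\lambda/h_j$ lies in a fixed interval whose endpoints differ by a factor polynomial in $n,M,1/\eps$. So at most $L$ registers can be used. Consider
\[
\Phi=\sum_\theta\min\Big(\frac{V_\theta(t)_+}\theta,\ \frac{2n}M\Big)\in\Big[0,\frac{2Ln}M\Big].
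\]
The passing of time lowers $\Phi$ at a rate at most $L/\sqrt M$. When register $\theta$ is overwritten at time $t_0$, its value goes from at most $B$ to $B+\theta\kappa$. We have $B/\theta\le n/M$ by Lemma~\ref{invariant}, and $\kappa\le n/M$. So $\Phi$ rises by at least $\kappa$, the mass being parked. The total parked mass is thus at most $2Ln/M+Ln/\sqrt M\le n/100$.\qed
\end{proof}

\noindent{\bf End of the proof of Theorem~\ref{upper}.} Consider a round which does not return a point. If it reaches time $n/4$, it has discarded a mass at least $n/4-2n/100$. If it ends in line~\ref{final}, recall that $a$ has mean $0$ and variance at most $2/n$ under the uniform law on $A$. Cantelli's inequality gives
\[
\mu\{z\in A:a\ge-\lambda_*\}\ge\frac n2\cdot\frac{\lambda_*^2}{\lambda_*^2+2/n},\qquad\text{where } n\lambda_*^2=L^{-2}M^{-4}.
\]
These points are discarded, apart from the exceptional set. In both cases $\mathcal K$ loses a fraction at least $M^{-5}$ of its volume.

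After $M^5dL$ such rounds, the volume of $\mathcal K$ would be below $\frac12\mathrm{vol}\,Z$, contradicting Lemma~\ref{safe}. So a point is returned earlier. By Eq.~\ref{rate} and Lemma~\ref{mlmc}, a round uses at most $M^6n$ evaluations, so the limit $M^{12}d^2$ is not reached. The total failure probability is at most $e^{-L/4}\le(\eps/d)^2$.\qed

\section{Lower bound: how many resamplings are needed?}

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $d\ge8$, $s>0$ and $0<\eps\le(d+s)^{-C}$. Consider any randomized algorithm which makes $N\le c\,s^2d^3\log(1/\eps)$ evaluations and outputs a point $x$. Then there are a convex $1$-Lipschitz $F$, with minimum $0$ attained in the unit ball, and noise satisfying Eq.~\ref{multip}, such that $\P(F(x)>\eps)\ge1/2$.
\end{theorem}

\begin{corollary}
Take $d,s,\eps$, the functions and the noise as in Theorem~\ref{lower}. Suppose that each fitness value is the mean of a fixed number $Y$ of resamplings, and that a point may be submitted several times. Then $\tilde O(d^2(1+s^2d/Y))$ fitness values suffice for accuracy $\eps$, and $\Omega(s^2d^3\log(1/\eps)/Y)$ are necessary.
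\end{corollary}

The upper bound is Theorem~\ref{upper} with $s^2/Y$ in place of $s^2$, and the lower bound counts evaluations. So, up to logarithms, $Y=\lceil s^2d\rceil$ is the least number of resamplings that gives a near-quadratic number of fitness values.

\medskip
\noindent{\bf Proof of Theorem~\ref{lower}.} We follow Rajaraman and Han \cite{rh} in hiding a tube, and in tracking a partial trace of the posterior Fisher information. They treat additive noise. For multiplicative noise we combine Hardy's inequality with the logarithm of the determinant of that matrix.

Let $k=\lfloor d/2\rfloor$ and $\delta=6d^3\eps$. Write $x=(a,b)/d$ with $a,b\in\R^k$, ignoring the last coordinate if $d$ is odd. Put
\[
q=\|Ua-b\|^2+\delta^2\|a-z\|^2,\qquad F=\sqrt q/d^2 .
\]
The vector $z$ is uniform on the unit sphere. The entries of the $k\times k$ matrix $U$ are independent, with density $\cos^2(\pi\tau/2)$ on $[-1,1]$. Then $F$ is convex and $1$-Lipschitz, and vanishes at $(z,Uz)/d$, which lies in the unit ball.

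Let $\sigma^2=\log(1+\min(s,1)^2)$ and $p=e^{\sigma^2}/(1+s^2)$. The black box returns $0$ with probability $1-p$. Otherwise it returns $Fe^{\sigma\mathcal N-\sigma^2/2}/p$, with $\mathcal N$ standard normal. This satisfies Eq.~\ref{multip}. An answer has Fisher information $\iota=p/(4\sigma^2)\le s^{-2}$ about $\log q$.

We may take the algorithm deterministic. Call its queries $(a_t,b_t)$ for $t\le N$, and its output $(a_{N+1},b_{N+1})$.

\begin{lemma}\label{entropy}
The differential entropy of $U$, given $z$ and the $N$ answers, is at least $-2kN\iota/(k-2)^2$.
\end{lemma}

\begin{proof}
Almost surely $a_t\ne z$ for all $t$. This follows by induction, because the laws of the answers are mutually absolutely continuous as long as $q>0$. Let $\pi_t$ be the density of $U$ given $z$ and $t$ answers, and let $\E_t$ be the corresponding expectation. Then $\sqrt{\pi_t}$ is Lipschitz with compact support. Define the $k\times k$ matrix
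\[
H_t=\E_t\big[(\nabla_U\log\pi_t)^T(\nabla_U\log\pi_t)\big],\qquad H_0=\pi^2kI .
\]

Hardy's inequality states that $\int\varphi^2\|v-v_0\|^{-2}dv\le4(k-2)^{-2}\int\|\nabla\varphi\|^2dv$ for $\varphi\in H^1(\R^k)$ and $k\ge3$. Apply it to $\sqrt{\pi_t}$ on the fibres $\{U+ve^T:v\in\R^k\}$. It gives
\[
\ip ae^2\,\E_t\|Ua-b\|^{-2}\le\frac{e^TH_te}{(k-2)^2}.
\]
With $e=H_t^{-1}a$, we get $a^TH_t^{-1}a\;\E_t\|Ua-b\|^{-2}\le(k-2)^{-2}$.

The score of the next answer has mean zero given $U$, and $\nabla_U\log q=2(Ua-b)a^T/q$. For the next query $(a,b)$, we therefore have
\[
\E_tH_{t+1}\preceq H_t+4\iota\,\E_t\|Ua-b\|^{-2}\,aa^T .
\]
By concavity of $\log\det$, it follows that $\E\log\det H_N\le k\log(\pi^2k)+4N\iota/(k-2)^2$.

Stam's inequality states that a density on $\R^m$ with total Fisher information $\mathcal I$ has entropy at least $\frac m2\log(2\pi em/\mathcal I)$. The matrix $UH_N^{1/2}$ has $m=k^2$ and $\mathcal I=k$. So $\pi_N$ has entropy at least $\frac{k^2}2\log(2\pi ek)-\frac k2\log\det H_N$. Take expectations.\qed
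\end{proof}

Let $V_0=\{0\}$. Call step $t\le N+1$ \emph{new} if
\[
\mathrm{dist}(a_t,V_{t-1})>\delta^{-1/2}\|Ua_t-b_t\| .
\]
Then $V_t$ is spanned by $V_{t-1}$ and $a_t$; otherwise $V_t=V_{t-1}$. Let $\mathcal E$ be the event that $k$ steps are new.

\emph{The event $\mathcal E$ is unlikely.} Fix the answers and the $k$ new steps, and let $\alpha_1,\dots,\alpha_k$ be the distances above. The map sending $U$ to the $k$ vectors $Ua_t$ has determinant $\prod_i\alpha_i^k$, and sends $U$ into balls of radii $\sqrt\delta\,\alpha_i$. So on $\mathcal E$, the matrix $U$ lies in a set determined by the answers, of volume at most $(N+1)^k(2\sqrt\delta)^{k^2}$. In all cases it lies in a cube of volume $2^{k^2}$. Conditioning on $\mathcal E$ costs at most $\log2$ in entropy, so Lemma~\ref{entropy} gives
\[
\P(\mathcal E)\Big(\frac{k^2}2\log\frac1\delta-k\log(N+1)\Big)\le(k^2+1)\log2+\frac{2kN\iota}{(k-2)^2}.
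\]
For large $C$ we have $N+1\le\eps^{-1/2}\le1/\delta$. As $k\ge4$, the bracket is at least $\frac{k^2}8\log(1/\eps)$. Since $N\iota\le cd^3\log(1/\eps)$, we get $\P(\mathcal E)\le1/8$ for small $c$ and large $C$.

\emph{Outside $\mathcal E$, the output is bad.} Let $\Pi_t$ be the orthogonal projection on $V_t$, let $\Pi_t^\perp=I-\Pi_t$, and put
\[
q_t^\circ=\|Ua_t-b_t\|^2+\delta^2\big(\|a_t-\Pi_tz\|^2+\|\Pi_t^\perp z\|^2\big).
\]
We always have $\|\Pi_t^\perp a_t\|\le\delta^{-1/2}\|Ua_t-b_t\|$. Hence
\[
|q_t-q_t^\circ|=2\delta^2|\ip{\Pi_t^\perp a_t}{\Pi_t^\perp z}|\le\sqrt\delta\,q_t^\circ .
\]
Consider the run in which the answers are generated from $q_t^\circ$. Its Kullback--Leibler divergence from the true run is at most $2N\iota\delta$. By Pinsker's inequality, the total variation distance is at most $\sqrt{N\iota\delta}\le1/8$.

In this modified run, the answers depend on $z$ only through $\Pi_tz$. Orthonormalize the new directions, and complete them at the end to a basis $e_1,\dots,e_k$. Each $e_i$ is determined by $U$, the noise and the earlier coordinates $\ip z{e_j}$, $j<i$. So the coordinates of $z$ in this basis are uniform on the sphere, and $|\ip z{e_k}|>1/(8k)$ with probability at least $7/8$. On that event, and outside $\mathcal E$, the output has $q\ge q^\circ/2>\delta^2/(128k^2)$, and hence $F>\eps$.

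Altogether $\P(F(x)\le\eps)\le3/8$ on average over $(U,z)$, and so for some $(U,z)$.\qed

\section{Conclusion}

For Lipschitz convex functions with known optimal value, relative noise up to $d^{-1/2}$ still allows $\tilde O(d^2)$ evaluations, the complexity of the best noise-free methods. For larger noise and polynomially small accuracy, the complexity is $s^2d^3$ up to logarithms. The number of resamplings asked for in \cite{cauwet} is therefore about $s^2d$, when it is chosen for the best algorithm and the worst convex function.

\medskip
\noindent{\bf Further work.} Our algorithm integrates over non-convex sets, and we do not know whether the same bound is attainable in polynomial time, or by an evolution strategy. It also remains open whether the dependence on $\eps$ can be reduced to a single factor $\log(1/\eps)$ when $s$ is of order $d^{-1/2}$.

\begin{thebibliography}{99}

\bibitem{belloni}
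A.~Belloni, T.~Liang, H.~Narayanan, and A.~Rakhlin.
\newblock Escaping the local minima via simulated annealing: optimization of approximately convex functions.
\newblock In {\em COLT}, 2015.

\bibitem{bel}
S.~Bubeck, R.~Eldan, and Y.~T. Lee.
\newblock Kernel-based methods for bandit convex optimization.
\newblock {\em Journal of the ACM}, 68(4), 2021.

\bibitem{cauwet}
M.-L. Cauwet.
\newblock Noisy optimization: convergence with a fixed number of resamplings.
\newblock arXiv:1404.2553, 2014.

\bibitem{dv}
J.~Dunagan and S.~Vempala.
\newblock Optimal outlier removal in high-dimensional spaces.
\newblock {\em Journal of Computer and System Sciences}, 68(2), 2004.

\bibitem{dwork}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
\newblock Generalization in adaptive data analysis and holdout reuse.
\newblock In {\em NIPS}, 2015.

\bibitem{fokkema}
H.~Fokkema, D.~van~der Hoeven, T.~Lattimore, and J.~J. Mayo.
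\newblock Online Newton method for bandit convex optimisation.
\newblock In {\em COLT}, 2024.

\bibitem{giles}
M.~B. Giles.
\newblock Multilevel Monte Carlo path simulation.
\newblock {\em Operations Research}, 56(3), 2008.

\bibitem{jah}
M.~Jebalia, A.~Auger, and N.~Hansen.
\newblock Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments.
\newblock {\em Algorithmica}, 59(3), 2011.

\bibitem{kerger}
P.~Kerger.
\newblock Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values.
\newblock arXiv:2607.13335, 2026.

\bibitem{lg}
T.~Lattimore and A.~Gy\"orgy.
\newblock A second-order method for stochastic bandit convex optimisation.
\newblock In {\em COLT}, 2023.

\bibitem{lsv}
Y.~T. Lee, A.~Sidford, and S.~Vempala.
\newblock Efficient convex optimization with membership oracles.
\newblock In {\em COLT}, 2018.

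\bibitem{protasov}
V.~Yu. Protasov.
\newblock Algorithms for approximate calculation of the minimum of a convex function from its values.
\newblock {\em Mathematical Notes}, 59(1), 1996.

\bibitem{rh}
N.~Rajaraman and Y.~Han.
\newblock The price of hidden curvature: improved lower bounds for bandit convex optimization.
\newblock arXiv:2607.18652, 2026.

\bibitem{rl}
A.~Risteski and Y.~Li.
\newblock Algorithms and matching lower bounds for approximately-convex optimization.
\newblock In {\em NIPS}, 2016.

\bibitem{barrier}
Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body.
\newblock arXiv:2612.49284.

\bibitem{zhan}
J.~Zhan, Y.~Xin, K.~Jin, and Z.~Zhang.
\newblock A regularized online Newton method for stochastic convex bandits with linear vanishing noise.
\newblock arXiv:2501.11127, 2025.

\bibitem{zhang}
H.~Zhang, C.~Zhang, Z.~Qi, and Z.~Lin.
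\newblock Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization.
\newblock arXiv:2607.16558, 2026.

\end{thebibliography}

\end{document}
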